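# The Exploration Rate of Langevin Value Tracking with a Replay Buffer

Claude

*Autonomous unpublished manuscript*

## Abstract

The Langevinized Kalman Temporal-Difference (LKTD) framework of Shih and Liang controls the spread of its sampled Q-functions through a pseudo-population size $\mathcal N$. If $\mathcal N$ acted as an inverse temperature, suboptimal actions would be exponentially rare in $\mathcal N$. We ask how rare they are when the replay buffer is filled by the sampler's own greedy policies. We answer this for the diffusion form of the sampler on every finite-horizon tabular Markov decision process with unique optimal behavior. Without replay, the long-run frequency of suboptimal policies has order $\mathcal N^{-1}$. With a buffer of fixed positive duration, it has order $\mathcal N^{-2/3}$ if the optimal policy visits every state, and order $\mathcal N^{-1/2}$ otherwise. In the $\mathcal N^{-2/3}$ case we find the limiting law of the sampled Q-values, which is not a point mass, and the exact constant, which involves the fourth moment of the component sizes of the critical Erdős–Rényi graph.

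## 1 Introduction

Sampling a value function serves two purposes in reinforcement learning (RL): it measures uncertainty and it drives exploration. Shih & Liang (2024) obtain such samples from a single Langevin chain. The chain treats minibatches from a replay buffer as if they came from a population of fixed size $\mathcal N$. They measure its exploration by the *mean policy probability*, the fraction of sampled policies that choose a given action at a given state.

Their theory supports two conclusions. First, $\mathcal N$ tempers the stationary law, which collapses to a point as $\mathcal N\to\infty$ (their Remark 2). Second, replay causes no asymptotic bias (their Theorem 2). Both rest on a smoothness assumption that excludes greedy policies. The second also uses a buffer whose duration, on the clock of the Langevin diffusion, tends to zero.

We ask what the mean policy probabilities are when the sampler must do its own exploring. An action that stops being greedy eventually leaves the buffer. Its Q-value then wanders under the prior until the action is tried again. The cost of this cycle falls into three regimes:

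(i) *No replay.* Suboptimal policies have frequency of order $\mathcal N^{-1}$.

(ii) *Replay, with every state visited by the optimal policy.* The order is $\mathcal N^{-2/3}$.

(iii) *Replay, with some state avoided by the optimal policy.* The order is $\mathcal N^{-1/2}$.

The exponents have a simple heuristic explanation. A buffer of duration $\tau$ dilutes new evidence, so playing a forgotten action for time $t$ corrects its value by about $\mathcal Nt^2/\tau$. In (ii) the target of that action is already accurate, and the correction only has to beat Brownian noise of size $\sqrt t$. In (iii) the target has been forgotten too, and a correction of order one is needed. Our theorems establish these rates in the long run, from any initial parameter and buffer.

**Related Works.** Regret bounds for Langevin exploration, such as that of Ishfaq et al. (2024), keep all past data. Sliding-window Thompson sampling (Trovò et al., 2020; Fiandri et al., 2024) discards data, but draws a fresh posterior sample in each round, so it has no lag between evidence and sample. Danenberg & Spiegler (2025) study a static binary choice in which sample sizes are proportional to choice frequencies. They already observe that the inferior choice then vanishes slowly. Liu & Zou (2017) find a non-monotone effect of buffer size on learning speed in a deterministic model. We know of no earlier sharp rates for a Langevin sampler that fills its own finite buffer.

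Our upper bound uses the standard combination of optimism and Bellman residuals (see Osband et al., 2019). The limit process in (ii) is the integrate-and-fire model of neuroscience (Siegert, 1951; Brunel, 2000). The change of measure in the proof of Lemma 1 follows Aldous (1997). A different process driven by its own occupation time is studied by Ben-Ari et al. (2007).

## 2 Background

### 2.1 Markov Decision Process

Consider a finite Markov decision process (MDP) with layers $\mathcal S=\mathcal S_1\sqcup\dots\sqcup\mathcal S_H$, an action set $\mathcal A$ with $|\mathcal A|\ge2$, and a discount $\gamma\in(0,1]$. Episodes start from a law $P_0$ on $\mathcal S_1$. A pair $x=(s,a)$ has mean reward $r(x)$ and moves to the next layer according to $P(\cdot|x)$. States that no policy reaches are discarded.

For a deterministic policy $\rho$, let $J(\rho)$ be its expected return and $d^\rho(x)$ the probability that an episode uses $x$. We call $\rho$ optimal if it maximizes $J$. Let $Q^*$ and $V^*$ be the optimal value functions, and put $\Delta_x=V^*(s)-Q^*(x)$.

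A table $\theta\in\mathbb R^{\mathcal S\times\mathcal A}$ has a greedy policy $\rho_\theta$, with ties broken by a fixed rule. Its targets are
$$y_\theta(x)=r(x)+\gamma\sum_{s'}P(s'|x)\max_{a'}\theta(s',a'),$$
where the sum is empty in layer $H$.

### 2.2 Langevin Value Tracking with a Replay Buffer

We use the semi-gradient (DQN) form of the sampler, which Shih & Liang apply to control tasks. We take tabular Q-values, the prior $N(0,\lambda^{-1}I)$ and observation variance $\sigma^2$.

With learning rate $\epsilon$ and batch size $n_{\rm b}$, one step of their Algorithm S3 advances Langevin time by $\epsilon n_{\rm b}/(2\mathcal N)$. Suppose the buffer holds the last $R$ rounds, each of $\mathcal K$ steps, and put
$$N=\frac{\mathcal N}{H\sigma^2},\qquad \tau=\frac{R\mathcal K\epsilon n_{\rm b}}{2\mathcal N}.$$
Averaging over minibatches and letting $\epsilon\to0$ at fixed $(N,\tau)$ formally gives
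$$
\begin{aligned}
d\theta_t(x)&=-\lambda\theta_t(x)\,dt-n_t(x)\,[\theta_t(x)-y_t(x)]\,dt+\sqrt2\,dW_t(x),\\
n_t(x)&=\frac N\tau\int_{t-\tau}^t d^{\rho_u}(x)\,du .
\end{aligned}\tag{1}
$$
Here $\rho_t=\rho_{\theta_t}$, $y_t=y_{\theta_t}$, and the $W(x)$ are independent Brownian motions. Their Algorithm 1 has the same formal limit, with $\sigma^2$ multiplied by its variance-splitting constant. We call $n_t(x)$ the *count* of $x$. The on-policy sampler is the case $\tau=0$, where $n_t=Nd^{\rho_t}$.

We take (1) as our model, and all results below concern it. The initial table $\theta_0$ and the initial buffer $(\rho_u)_{u<0}$ are arbitrary and deterministic. The drift has linear growth, so Girsanov's theorem gives a weak solution that is unique in law (Karatzas & Shreve, 1991, §5.3).

The mean policy probability and the error frequency are
$$p_N(a|s)=\lim_{t\to\infty}\frac1t\int_0^t\mathbb P(\rho_u(s)=a)\,du,\qquad q_N=\lim_{t\to\infty}\frac1t\int_0^t\mathbb P(\rho_u\text{ is not optimal})\,du.$$
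We do not need these limits to exist. Every statement about a long-run average holds for both its upper and its lower limit.

## 3 Mean Policy Probabilities under Replay

All proofs are in the Appendix.

### 3.1 The Exploration Rate

Fix $\tau_0>0$. The constants in this subsection depend only on the MDP, $\lambda$, $\theta_0$ and $\tau_0$. The first result needs no further assumption and allows ties between optimal actions.

**Theorem 1.** *For all large $N$ and all $\tau\in[0,\tau_0]$,*
$$q_N\le C\,\frac{1+\sqrt{N\tau}}{N}.$$

Let $\mathcal S^*$ be the set of states that some optimal policy visits with positive probability.

**Assumption 1.** Each $s\in\mathcal S^*$ has a unique optimal action $\rho^*(s)$.

**Theorem 2.** *Suppose Assumption 1 holds, $s\in\mathcal S^*$ and $a\ne\rho^*(s)$. For all large $N$ and all $\tau\in[0,\tau_0]$, we have $p_N(a|s)\ge c/N$. If $(s,a)$ leads with positive probability to a state outside $\mathcal S^*$, then*
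$$p_N(a|s)\ge c\,\frac{1+\sqrt{N\tau}}{N}.$$

A pair of the second kind exists whenever $\mathcal S^*\neq\mathcal S$. Also, a policy that deviates from $\rho^*$ anywhere on $\mathcal S^*$ is not optimal. The two theorems therefore give the following.

**Corollary 1.** *Under Assumption 1, $q_N\asymp N^{-1}$ when $\tau=0$. If moreover $\mathcal S^*\ne\mathcal S$, then $q_N\asymp(1+\sqrt{N\tau})/N$ uniformly in $\tau\in[0,\tau_0]$.*

**Remark 1.** The product $N\tau=R\mathcal K\epsilon n_{\rm b}/(2H\sigma^2)$ does not involve $\mathcal N$. When $\mathcal S^*\neq\mathcal S$, replay thus multiplies the error frequency by a factor that grows like the square root of the buffer length. Raising $\mathcal N$ does not remove this factor.

### 3.2 Exact Asymptotics when Every State Is Visited

Now suppose $\mathcal S^*=\mathcal S$. Forgotten actions are retried in short bursts. After rescaling, a burst is a Brownian motion pushed down by its own occupation time:
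$$d\xi_v=-\Gamma_v(\xi)\,dv+\sqrt2\,dB_v,\qquad \Gamma_v(\xi)=\int_0^v\mathbf 1\{\xi_u>0\}\,du,\qquad \xi_0=0.\tag2$$
Let $\Psi(u)=\mathbb Ee^{u\mathsf A}$, where $\mathsf A$ is the area under a normalized Brownian excursion.

**Lemma 1.** *The variable $\Gamma_\infty(\xi)$ is finite and has density $u\int_u^\infty\nu(t)\,dt$ on $(0,\infty)$, where*
$$\nu(t)=\frac{1}{2\sqrt\pi}\,t^{-3/2}e^{-t^3/12}\,\Psi\big(t^{3/2}/\sqrt2\big).$$
*Its mean is*
$$\mathsf c=\frac{2^{1/3}}3\int_0^\infty u^4\Lambda(u)\,du,\qquad \Lambda(u)=\frac{u^{-5/2}}{\sqrt{2\pi}}\,e^{-u^3/6}\,\Psi(u^{3/2}).$$

The function $\Lambda$ is the intensity of the limiting component sizes of the random graph $G(n,1/n)$, scaled by $n^{-2/3}$ (Janson & Spencer, 2007, Theorem 4.1). As a check on Lemma 1, its density has mass one exactly when $\int u^3\Lambda=2$, which is an identity in their Remark 4.4. Expanding $\Psi$ in a series, as in Janson & Warnke (2016), gives the numerical value $\mathsf c\approx1.476$.

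Let $d^*(s)$ be the probability that $\rho^*$ visits $s$. For a suboptimal pair $x=(s,a)$, define
$$G_x(u)=\mathbf 1\{u<V^*(s)\}\,e^{-\lambda u^2/2}\int_{u\vee Q^*(x)}^{V^*(s)}e^{\lambda v^2/2}\,dv,\qquad m_x=\int_{\mathbb R} G_x(u)\,du .$$
These are the Green function and the mean lifetime of the prior diffusion $dZ=-\lambda Z\,dt+\sqrt2\,dW$, started at $Q^*(x)$ and killed at $V^*(s)$.

**Theorem 3.** *Suppose Assumption 1 holds, $\mathcal S^*=\mathcal S$, and $\tau>0$ is fixed. For every suboptimal pair $x=(s,a)$, as $N\to\infty$,*
$$p_N(a|s)\sim\frac{\mathsf c}{\tau+m_x}\left(\frac{\tau}{N\,d^*(s)\,\Delta_x}\right)^{2/3}.\tag3$$
*For every bounded Lipschitz function $\phi$, the long-run average of $\mathbb E\phi(\theta_t(x))$ converges to*
$$\frac{\tau\,\phi(Q^*(x))+\int\phi(u)G_x(u)\,du}{\tau+m_x}.\tag4$$

**Remark 2.** The coefficient in (3) is not monotone in the buffer duration. It is largest at $\tau=2m_x$, twice the mean time the prior needs to make a discarded action look optimal again.

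**Remark 3.** By (4), the sampled Q-values do not concentrate as $\mathcal N\to\infty$. Only the fraction $\tau/(\tau+m_x)$ of the samples of a suboptimal value sits at the true value.

The experiments of Shih & Liang use $\varepsilon$-greedy data, which keeps discarded actions in the buffer. In the present setting, a very small amount of such forced exploration *reduces* the total amount of exploration.

**Corollary 2.** *In the setting of Theorem 3, fill the buffer with the $\varepsilon$-greedy version of $\rho_t$, where $\varepsilon=(\log N)^5/N$. Then $q_N=O(1/N)$, and the long-run fraction of episodes containing a suboptimal action is $O((\log N)^5/N)$.*

## 4 Examples

### 4.1 Two Actions

Take one state, mean rewards $1$ and $0$, and $\lambda=1$. With a fixed, balanced data set, the worse action would be greedy with probability exponentially small in $N$. Under (1), we have $m_x\approx2.093$, and the probability is asymptotic to
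$$\frac{\mathsf c\,\tau^{2/3}}{\tau+m_x}\,N^{-2/3}.$$
The coefficient peaks at about $0.61$, near $\tau=4.19$.

### 4.2 A Rarely Visited State

Take $H=2$, an initial state $s_0$ with zero rewards, and states $s_1,s_2$ with reward vectors $(2,0)$ and $(1,0)$. At $s_0$, the first action leads to $s_2$ with probability $\delta\le1/2$ and to $s_1$ otherwise. The second action always leads to $s_2$.

The first action is optimal everywhere. For fixed $\tau>0$, the error frequency has order $N^{-2/3}$ for every $\delta>0$, and order $N^{-1/2}$ for $\delta=0$. Without replay, it has order $N^{-1}$ in both cases.

## 5 Conclusion

When a Langevin value sampler collects its own data greedily, the pseudo-population size controls exploration only polynomially. The exponent depends on whether replay is used and on whether the optimal policy visits every state. Our results cover the tabular diffusion model (1), and we have not analyzed discretization error or neural approximation. The crossover between $N^{-1}$ and $N^{-2/3}$, when $\mathcal S^*=\mathcal S$ and $\tau\to0$ with $N$, remains open.

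## A Appendix

### A.1 Preliminary Lemmas

Throughout, $N$ is large, $L=\log N$ and $\ell=(1+\sqrt{N\tau})/N$. We write $\|\cdot\|$ for the maximum norm, $|I|$ for Lebesgue measure, and $\langle a_k\rangle=\limsup_K K^{-1}\sum_{k\le K}a_k$. An event is *negligible* if its probability is $O(N^{-j})$ for every $j$, uniformly in the position of the time interval concerned. A pair $x$ is *in use* at time $t$ if $d^{\rho_t}(x)>0$.

We may assume that some policy is not optimal. Let $g$ be the least positive value of $\max J-J(\rho)$, and put $\kappa=g/(8H)$. Considering a policy with a single deviation shows that $\Delta_x\ge g$ for suboptimal pairs at states in $\mathcal S^*$.

Put $\omega_t=\sqrt2W_t-\lambda\int_0^t\theta_u\,du$ and $A_{u,t}=\int_u^tn_v\,dv$. Variation of constants gives, in each coordinate,
$$\theta_t=e^{-A_{u,t}}(\theta_u+\omega_t-\omega_u)+\int_u^tn_ve^{-A_{v,t}}(y_v+\omega_t-\omega_v)\,dv.\tag{A1}$$
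The weights on the right sum to one.

If $x$ is in use for total time $w$ during $[u,t]$, Fubini's theorem gives
$$A_{u,t}(x)\ge cN\int_0^w\min(1,v/\tau)\,dv\ge c'N\min(w,w^2/\tau),\tag{A2}$$
with $1/0=\infty$. In particular, $A_{u,t}(x)\ge c'w/\ell$ when $w\ge\ell$.

In the next two lemmas, $I\subset[0,\infty)$ is any interval of length at most 3. Longer intervals are handled by union bounds.

**Lemma A1.** *The variable $M_I=\sup_I\|\theta_t\|$ satisfies $\mathbb P(M_I>u)\le Ce^{-cu^2}$. Outside a negligible event,*
$$\|\theta_t\|\le L,\qquad\|\omega_t-\omega_u\|\le L\sqrt{|t-u|\vee N^{-1}}\qquad(t,u\in I,\ |t-u|\le1).\tag{A3}$$

*Proof.* Let $dZ=-\lambda Z\,dt+\sqrt2\,dW$ with $Z_0=0$, and write $[f]_t=\sup_{u\le t}e^{-\lambda(t-u)}|f_u|$. In each coordinate,
$$\theta_t-Z_t=e^{-\lambda t-A_{0,t}}\theta_0+\int_0^tn_ve^{-A_{v,t}}e^{-\lambda(t-v)}(y_v-Z_v)\,dv.$$
Hence $[\theta(x)]_t\le\|\theta_0\|+[y(x)]_t+2[Z(x)]_t$. Backward induction over layers gives
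$$[\theta(x)]_t\le H\big(\|\theta_0\|+\|r\|+2\max_z[Z(z)]_t\big).$$
Each $[Z(z)]_t$ is bounded by a geometrically weighted sum of suprema over unit intervals, so it is sub-Gaussian uniformly in $t$. This proves the first claim. The second follows from Brownian tail bounds on a grid of mesh $1/N$. ∎

Let $\mathcal B$ be the set of times at which some pair in use has $|\theta_t(x)-y_t(x)|>\kappa$.

**Lemma A2.** *For every $j\ge1$, $\mathbb E|\mathcal B\cap I|^j\le C_j\ell^j$.*

*Proof.* Call a process *tame* if, for each $\delta>0$, the interval $I$ can be cut into subintervals on which it oscillates by at most $\delta$, with all moments of their number bounded uniformly in $N$, $\tau$ and $I$. Lemma A1 and the Hölder continuity of $W$ show that $\omega$ is tame.

Suppose $y(x)$ is tame. On a subinterval starting at $u$ where $y(x)$ and $\omega(x)$ oscillate by at most $\delta$, (A1) gives
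$$|\theta_t-y_u-e^{-A_{u,t}}(\theta_u-y_u)|\le2\delta.\tag{A4}$$
The last term on the left is monotone in $t$, and its range has length at most $M'=2M_I+\|r\|$. So the subinterval splits into at most $1+M'/\delta$ pieces on which $\theta(x)$ oscillates by at most $5\delta$. Thus $\theta(x)$ is tame. Targets are Lipschitz functions of the next layer, so backward induction shows that all targets are tame.

Now take $\delta=\kappa/4$. On each subinterval, (A4) gives $|\theta_t-y_t|\le3\delta+M'e^{-A_{u,t}}$. By (A2), this is at most $\kappa$ once $x$ has been in use for time $C\ell\log(2+M')$. Sum over subintervals and pairs, and apply Hölder's inequality. ∎

Say that the noise of $x$ *follows* a path $\psi$ from time $k$ if $\psi_k=0$ and $|\sqrt2(W_t(x)-W_k(x))-\psi_t|\le\kappa$.

**Lemma A3.** *Suppose $\|\theta_k-Q^*\|\le M$. Put $D=M+\lambda\|Q^*\|$ and $b^h_t=M(k+1-t)^++2\kappa(H-h+1)$. Let $x$ be in layer $h$, and suppose that on $[k,t']$:*

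- *its noise follows the line of slope $-D$;*
- *at each time, either $n_t(x)=0$ or $y_t(x)\le Q^*(x)+b_t^{h+1}$.*

*Then $\theta_t(x)\le Q^*(x)+b^h_t$ on $[k,t']$.*

*In particular, if all noises follow slope $-D$, then $\theta_t\le Q^*+g/4$ on $[k+1,t']$. If all follow slope $D$, then $\theta_t\ge Q^*-g/4$ there.*

*Proof.* The difference $\theta_t(x)-Q^*(x)-b_t^{h+1}$ starts nonpositive. While it is positive, the data term in (1) is nonpositive, the prior term is at most $\lambda\|Q^*\|$, and $b^{h+1}$ falls at speed at most $M$. The slope $-D$ offsets the last two effects, so the difference never exceeds $2\kappa$. Backward induction gives the second claim, and the third is symmetric. ∎

Call a time $t$ *optimistic* if there is an optimal policy $\rho$ such that $\theta_t(x)\ge Q^*(x)-g/4$ whenever $d^\rho(x)>0$. Write $h(x)$ for the layer of $x$. The telescoping identity
$$\sum_sP_0(s)\max_a\theta_t(s,a)-J(\rho_t)=\sum_x\gamma^{h(x)-1}d^{\rho_t}(x)\,[\theta_t(x)-y_t(x)]$$
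shows that $J(\rho_t)\ge\max J-3g/8$ at optimistic times outside $\mathcal B$. Therefore
$$t\text{ optimistic and }t\notin\mathcal B\quad\Longrightarrow\quad\rho_t\text{ is optimal}.\tag{A5}$$

**Lemma A4.** *Let $O_k$ be the event that every time in $[k-1,k]$ is optimistic. Then $\langle\mathbb P(O_k^c)\rangle\le2/N$.*

*Proof.* We first show that optimism persists. Put $w=N^{-1/4}$. Outside a negligible event, (A3) holds on $[k-1,k+2]$, and $\mathcal B$ occupies at most time $w/2$ there.

Suppose $[t-w,t]$ is optimistic, where $t\in[k,k+1]$. By (A5), a single optimal policy $\rho$ is played for time at least $cw$ in this interval. Choose $t-w=t_{H+1}<\dots<t_1\le t$ so that $\rho$ is played for time at least $cw/H$ in each piece. By (A2), each pair $x$ used by $\rho$ in layer $h$ has $A_{t_{h+1},t_h}(x)\ge cN^{1/4}$.

Apply (A1) from time $t_{h+1}$. Backward induction gives, for these pairs,
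$$\theta_v(x)\ge Q^*(x)-(H-h+1)\big(CLe^{-cN^{1/4}}+L\sqrt{2w}\big),\qquad v\in[t_h,t+w].$$
So $[t,t+w]$ is optimistic. By iteration, $O_k\setminus O_{k+1}$ is negligible.

Next we show that optimism is recovered. By Lemma A1, we can choose $M=C\sqrt L$ with $\mathbb P(\|\theta_k-Q^*\|>M)\le1/N$. By the Cameron–Martin formula, all noises follow slope $D$ on $[k,k+2]$ with probability at least $ce^{-CD^2}\ge N^{-C'}$, independently of the past. Lemma A3 then gives
$$N^{-C'}\big(\mathbb P(O_k^c)-1/N\big)\le\mathbb P(O_{k+2}\setminus O_k)=\mathbb P(O_k\setminus O_{k+2})+\mathbb P(O_{k+2})-\mathbb P(O_k).$$
Average over $k$. The last two terms telescope, and the remaining term on the right is smaller than every power of $1/N$. ∎

### A.2 Proof of Theorem 1

By (A5), the expected time in $[k-1,k]$ with a non-optimal policy is at most $\mathbb P(O_k^c)+\mathbb E|\mathcal B\cap[k-1,k]|$. Lemmas A2 and A4 give $q_N\le2/N+C\ell$. ∎

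### A.3 Proof of Theorem 2

Write $x=(s,a)$. We treat the second claim first. Choose a pair $x'$ at a state $s'\notin\mathcal S^*$ with $P(s'|x)>0$. We construct an event that clears the buffer of suboptimal data, then raises $\theta(x')$, and then raises $\theta(x)$.

Fix a constant $M$ with $\mathbb P(\|\theta_k-Q^*\|\le M)\ge1/2$ for all $k$, and let $D$ be as in Lemma A3. Put $t_i=k+\tau_0+i$ for $i=1,\dots,4$. Let every path $\psi(z)$ have slope $-D$, with two exceptions:

- $\psi(x')$ has slope $D'\ge0$ after $t_1$;
- $\psi(x)$ has slope $D''\ge0$ after $t_2$.

The constants $D'$ and $D''$ are chosen below. Let $F_k$ be the event that $\|\theta_k-Q^*\|\le M$, all noises follow these paths on $[k,t_4]$, and $[k,t_4]$ is optimistic. By Lemma A4, the lower Cesàro mean of $\mathbb P(F_k)$ is at least $c-C/N$. We work on $F_k$.

**Clearing the buffer.** Lemma A3 and optimism imply $\rho_t=\rho^*$ on $\mathcal S^*$ during $[k+1,t_1]$. At time $t_1$, all pairs not used by $\rho^*$ therefore have count zero.

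Let $z\ne x$ be a suboptimal pair at a state in $\mathcal S^*$. After $t_1$, it is not greedy and its count stays zero as long as $\theta(z)\le Q^*(z)+g/2$. During that period Lemma A3 keeps $\theta(z)\le Q^*(z)+g/4$. By continuity, the period lasts until $t_4$. The same holds for $x$ until $t_2$.

It follows that $s'$ can be reached only through $x$. Thus $n_t(x')\le n_t(x)$ on $[t_1,t_4]$, and both counts vanish on $[t_1,t_2]$.

Optimal pairs at states in $\mathcal S^*$ lead only to $\mathcal S^*$. So Lemma A3 also applies, by backward induction, to those in layers $h(x),\dots,H$. Hence during $[t_2,t_4]$, the action $a$ is greedy at $s$ whenever $\theta_t(x)>V^*(s)+g/4$.

**Raising the two values.** Put $K_{v,t}=e^{-\lambda(t-v)-A_{v,t}}$. Variation of constants and integration by parts give, in each coordinate,
$$\Big|\theta_t-K_{u,t}\theta_u-\int_u^tK_{v,t}(n_vy_v+\psi'_v)\,dv\Big|\le2\kappa.\tag{A6}$$
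By backward induction, there is a constant $M_1$, independent of $D'$ and $D''$, that bounds the following in absolute value:

- all coordinates other than $x'$ in layers after $h(x)$, and the target $y(x')$, on $[k,t_4]$;
- the values $\theta_{t_1}(x')$ and $\theta_{t_2}(x)$.

Put $c_1=e^{-3\lambda-2}$ and choose $D''$ with $c_1D''-2M_1-2\kappa>V^*(s)+g/4$. Write $A_t=A_{t_2,t}(x)$, and consider times $t\in[t_2,t_4]$ with $A_t\le2$. At such times (A6) gives $\theta_t(x')\ge c_1D'-2M_1-2\kappa$. Choose $D'$ so large that this implies $y_t(x)\ge D''$. Another use of (A6) yields
$$\theta_t(x)\ge c_1D''(A_t+t-t_2)-M_1-2\kappa.$$
So $a$ is greedy whenever $A_t\le2$ and $A_t+t-t_2\ge1$.

Let $w$ be the time in $[t_2,t_4]$ during which $\rho_t(s)=a$. If $A_{t_4}\le2$, then $a$ is greedy on $[t_3,t_4]$, so $w\ge1$. Otherwise $2\le Nw$, and $a$ is greedy throughout the interval on which $A_t$ rises from 1 to 2. For $\tau>0$, we have $n_t(x)\le Nw/\tau$ on that interval, so $1\le Nw^2/\tau$. In all cases $w\ge\ell/2$. Averaging over $k$ proves the second claim.

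For the first claim, omit $x'$ from the construction. Then $M_1$ can be chosen to bound $y(x)$ too. While $A_t\le2$, (A6) gives $\theta_t(x)\ge c_1D''(t-t_2)-2M_1-2\kappa$. Hence $w\ge\min(1,2/N)$. ∎

### A.4 Proof of Lemma 1

The drift in (2) is bounded on bounded time intervals. By Girsanov's theorem, the solution is unique in law and $\Gamma_1>0$ almost surely. For $v\ge1$ we have $\xi_v\le\sqrt2B_v-(v-1)\Gamma_1$. So $\xi_v\to-\infty$ and $\Gamma_\infty<\infty$.

Take $f\in C_c^\infty(0,\infty)$ and put $\Phi(u)=-\int_u^\infty vf(v)\,dv$. For $u,w\ge0$, let $T_{u,w}$ be the first zero after time $u$ of
$$Y_t=w+\sqrt2(B_t-B_u)-(t^2-u^2)/2.$$
The function $F(u,w)=\mathbb E\Phi(T_{u,w})$ solves
$$F_u-uF_w+F_{ww}=0,\qquad F(u,0)=\Phi(u),$$
and vanishes for large $u$. The boundary and terminal data are smooth and compatible. By standard parabolic regularity, $F$ is smooth up to the boundary, with bounded derivatives.

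On $w\ge0$, set $h=F_w$. It solves the same equation. Evaluating the equation for $F$ at $w=0$ gives $h_w(u,0)=u[h(u,0)-f(u)]$. Therefore
$$h(u,w)=f(u)+[h(u,0)-f(u)]e^{uw},\qquad w<0,$$
extends $h$ to a bounded $C^1$ function with locally bounded $h_{ww}$. For $w\ne0$ it satisfies $\mathbf 1\{w>0\}h_u-uh_w+h_{ww}=0$.

By Itô's formula, $h(\Gamma_v,\xi_v)$ is a bounded martingale. It converges to $f(\Gamma_\infty)$, so
$$\mathbb Ef(\Gamma_\infty)=F_w(0,0)=\lim_{w\downarrow0}\frac1w\,\mathbb E\int_0^{T_{0,w}}uf(u)\,du.\tag{A7}$$

Without the drift, $T_{0,w}$ has density $w(4\pi t^3)^{-1/2}e^{-w^2/4t}$. On $\{T_{0,w}=t\}$, the Girsanov factor that restores the drift is
$$\exp\Big(-\frac12\int_0^tu\,dY_u-\frac{t^3}{12}\Big)=\exp\Big(\frac12\int_0^tY_u\,du-\frac{t^3}{12}\Big).$$
Given $T_{0,w}=t$, the driftless path is $\sqrt2$ times a three-dimensional Bessel bridge. Writing it as the norm of a Brownian bridge couples it within distance $w$ of $\sqrt2$ times an excursion of length $t$.

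The density of $T_{0,w}$ is therefore $w\,\nu(t)\exp(-w^2/4t+O(wt))$. Since $\Psi(u)\sim\frac12u^2e^{u^2/24}$ as $u\to\infty$ (Janson & Spencer, 2007, (3.4)), dominated convergence applies in (A7) and gives the stated density. The mean is $\frac13\int t^3\nu(t)\,dt$, and the substitution $t=2^{1/3}u$ gives $\mathsf c$. ∎

### A.5 Proof of Theorem 3

Constants may now depend on $\tau$. Put
$$\beta=10^{-3},\qquad\eta=N^{-2/5},\qquad\zeta=L^2N^{-1/3},\qquad T=\lceil L^4\rceil.$$
Let $\mathcal D$ be the set of suboptimal pairs. For $x=(s,a)\in\mathcal D$, put $X_t(x)=\theta_t(x)-V^*(s)$, and let $Y_t=\max_{x\in\mathcal D}X_t(x)$.

We estimate averages over $[k,k+T]$, uniformly in integers $k\ge\tau+4$. Let $I_k=[k-\tau-4,\,k+T+\tau+2]$. Let $\mathcal R_k$ be the event that $I_k$ is optimistic, (A3) holds on $I_k$, and $|\mathcal B\cap I_k|\le N^{-1/2+\beta}$. Lemmas A1, A2 and A4 give
$$\langle\mathbb P(\mathcal R_k^c)\rangle=O(T/N).\tag{A8}$$
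All pathwise statements below hold on $\mathcal R_k$, at times in $I_k$. By (A5), the total time there with $\rho_t\ne\rho^*$ is at most $N^{-1/2+\beta}$.

**Step 1: optimal pairs track their targets.** After time $k-4$, counts are at least $cN$ on optimal pairs and at most $CN^{1/2+\beta}$ on $\mathcal D$.

Consider windows of length $N^{-1+\beta}$. By (1) and (A3), coordinates in $\mathcal D$ oscillate by $O(LN^{-1/2+2\beta})$ on such a window. For an optimal pair, (A1) bounds $|\theta_t-y_t|$ by $CLe^{-cN^\beta}$ plus the oscillations of $y$ and $\omega$ on the preceding window. This in turn bounds the oscillation of that coordinate. Backward induction gives $|\theta_t-y_t|=O(LN^{-1/2+2\beta})=o(\eta)$ on optimal pairs for $t\ge k-3$.

A second backward induction gives three consequences.

(a) $\theta_t(s,\rho^*(s))\ge V^*(s)-\eta/2$. So a greedy pair $x\in\mathcal D$ has $X_t(x)>-\eta$.

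(b) If $\rho_t=\rho^*$ in all layers after that of $s$, then $\theta_t(s,\rho^*(s))\le V^*(s)+\eta/2$. So $Y_t\ge\eta$ implies $\rho_t\ne\rho^*$.

(c) $\|y_t-Q^*\|\le Y_t^++\eta$.

**Step 2: suboptimal values barely overshoot.** Suppose $Y\le\zeta$ on $[u,t]$, with $t-u\le1$. Then (A1) and (c) give, for $x\in\mathcal D$,
$$X_t(x)\le X_u(x)^+-c\min\{1,A_{u,t}(x)\}+L\sqrt{(t-u)\vee N^{-1}}.\tag{A9}$$

Consider an interval $[u,u+v]$ on which $\eta\le Y\le\zeta$, with $Y_u=\eta$. By (b), the policy differs from $\rho^*$ throughout. Hence $v\le N^{-1/2+\beta}$, and some $x\in\mathcal D$ is in use for time at least $v/|\mathcal D|$. At the supremum of these times, $X(x)\ge-\eta$. So (A2) and (A9) give
$$\min(1,Nv^2)\le C\big(\eta+L\sqrt{v\vee N^{-1}}\big).$$
The right side is $o(1)$, and therefore $v\le C(L/N)^{2/3}$. Using (A9) again, $Y\le CL^{4/3}N^{-1/3}<\zeta$ on the interval.

There is a time in $[k-3,k-2]$ with $Y<\eta$, and we have shown that $Y$ cannot then climb to $\zeta$. Thus
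$$Y_t\le\zeta,\qquad\|y_t-Q^*\|\le2\zeta\qquad(t\ge k-2).\tag{A10}$$

**Step 3: a large count keeps a pair out of use.** For $t\ge k-1$ and $x\in\mathcal D$, the following hold.

(i) Let $1\le\chi\le N^{1/12}$. If $n(x)\ge N^{1/3}/\chi$ on $[t-L^3\chi^2N^{-2/3},t]$, then $X_t(x)<-\eta$. Indeed, (A9) bounds $X_t(x)$ by $(L^2-cL^3\chi+L^{5/2}\chi)N^{-1/3}$.

(ii) If $n(x)\ge N^{1/4}$ on $[t-N^{-1/5},t]$, then $|\theta_t(x)-Q^*(x)|\le N^{-1/10}$. This follows from (A1) and (A10) on a window of length $L^2N^{-1/4}$.

(iii) In any interval of length at most $\tau$, the time with $\rho_t\ne\rho^*$ is at most $CL^3N^{-2/3}$. Indeed, once $x$ has been in use for time $CN^{-2/3}$, its count exceeds $N^{1/3}$ for the rest of the interval, and (i) applies with $\chi=1$.

**Step 4: the cycle of a suboptimal pair.** Fix $x\in\mathcal D$ and omit it from the notation. Put
$$b_0=N^{-2/3+4\beta},\qquad b=N^{-2/3+9\beta},\qquad w=L^3N^{-1/2},$$
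and define the stopping times
$$S_0=\inf\{t\ge k:X_t\ge-\eta\},\qquad U_j=S_j+\tau+b,\qquad S_{j+1}=\inf\{t\ge U_j:X_t\ge-\eta\}.$$
We consider only the $O(T)$ indices with $S_j\le k+T+1$, and call $[S_j,S_j+b]$ the $j$th *burst*.

Let $F_1$ be the event that, for every $x$ and every such $j$, the process $\sqrt2(W_t(x)-W_{S_j}(x))$ reaches $N^{-1/3+\beta}$ by time $S_j+b_0$. By the reflection principle, $\mathbb P(F_1^c)=O(TN^{-\beta})$. Assume $F_1$.

By (A10), $X$ can rise by at most $\zeta+\eta$ after $S_j$, and $\theta-y\le2\Delta_x$. The count must therefore reach $cN^{1/3-3\beta}$ during $[S_j,S_j+b_0]$.

Data gathered in $[S_j-\tau,S_j-w]$ contribute less than $N^{1/4}$ to this count. Indeed, they lie in the buffer throughout $[S_j-w,S_j]$, so otherwise (i) with $\chi=N^{1/12}$ would give $X_{S_j}<-\eta$.

The data gathered in $[S_j-w,S_j+b_0]$ thus keep the count above $N^{1/3-4\beta}$ on $[S_j+b_0,S_j+\tau-w]$. Apply (i) with $\chi=N^{4\beta}$ and (ii) on that interval, and then (A1) on $[S_j+\tau-w,U_j]$. We obtain
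$$
\begin{aligned}
X_t&<-\eta&&\text{on }[S_j+b,S_{j+1}),\\
|\theta_t-Q^*|&\le2N^{-1/10}&&\text{on }[S_j+2N^{-1/5},U_j],\\
n_t&=0&&\text{on }[U_j,S_{j+1}].
\end{aligned}\tag{A11}
$$
The last line follows from the first and (a). In particular, $\theta(x)$ follows the prior diffusion on $[U_j,S_{j+1}]$.

**Step 5: the number and separation of bursts.** For $j\ge1$, project $\theta_{U_{j-1}}(x)$ onto the interval of radius $2N^{-1/10}$ around $Q^*(x)$. Start the prior diffusion from that point at time $U_{j-1}$, driven by $W(x)$. Let $T_j$ be the time it takes to reach $V^*(s)-\eta$.

Given the past at $U_{j-1}$, the variable $T_j$ has mean $m_x+o(1)$ and bounded variance. On $\mathcal R_k\cap F_1$, we have $S_j=U_{j-1}+T_j$ within our time range. The centered sums of the $T_j$, stopped after the first failure of this identity, form a martingale with increments of bounded variance.

The initial delay $S_0-k$ is $o(T)$ in probability on $\mathcal R_k$. Indeed, from $k+\tau$ until $S_0$ the coordinate follows the prior diffusion, whose mean passage time from above $-L$ is $O(L)$.

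Let $\mathsf n=\#\{j\ge1:S_j\le k+T\}$. Since $\mathsf n\le CT$, Chebyshev's inequality gives
$$\frac{\mathbb E\,\mathsf n}T=\frac1{\tau+m_x}+o(1)+O(\mathbb P(\mathcal R_k^c)).\tag{A12}$$
The same argument applies to the integrals of $\phi$ along these diffusions, whose conditional means are $\int\phi G_x+o(1)$. By (A11), each interval $[S_j,U_j]$ adds $\tau\phi(Q^*(x))+o(1)$. Averaging over $k$ and using (A8) proves (4).

Next, the conditional probability that $T_j$ lies in a given interval of length $2b$ is $O(b^{1/3})$. For that to happen, the diffusion must either begin the interval within $b^{1/3}$ of the barrier or move by $b^{1/3}$ during it. Its Gaussian density near the barrier is bounded uniformly in time, because it starts a fixed distance away. Doob's inequality handles the second possibility.

Take two bursts with indices at least 1, belonging to different pairs. Label them so that the preceding time $U$ of the second is no earlier than that of the first. Condition on the past at that later time and on the whole noise path of the first pair. This determines $U_{j-1}+T_j$ for the first pair, while the future noise of the second remains independent.

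A union bound now gives an event $F_2$, with $\mathbb P(F_2^c)=O(T^2b^{1/3})$, such that all these bursts are disjoint on $\mathcal G=\mathcal R_k\cap F_1\cap F_2$.

Call a burst of $x$ with $j\ge1$ *isolated* if $\mathcal G$ holds and every other $z\in\mathcal D$ has $X(z)<-\eta$ throughout it. On $\mathcal G$, only bursts of index 0 can interfere. So at most $|\mathcal D|$ of the $\mathsf n$ bursts of $x$ fail to be isolated.

**Step 6: the length of a burst.** Put $\alpha=Nd^*(s)\Delta_x/\tau$ and $v_N=\alpha^{2/3}b\asymp N^{9\beta}$. For $j\ge1$, on the event $E_j=\{S_j\le k+T\}$, define
$$\hat\xi_v=\alpha^{1/3}\big(X_{S_j+\alpha^{-2/3}v}-X_{S_j}\big),\qquad0\le v\le v_N.$$
Let $\hat\Gamma_v$ be $\alpha^{2/3}$ times the time in $[S_j,S_j+\alpha^{-2/3}v]$ with $\rho_t(s)=a$. The martingale part of $\hat\xi$ is $\sqrt2$ times a Brownian motion.

In an isolated burst, $X_{S_j}=-\eta$ and the count equals $\alpha^{1/3}\hat\Gamma_v/\Delta_x$. By (1),
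$$|X|\le\eta+L\sqrt b+CL\alpha^{1/3}v_Nb\le N^{-1/4}.$$
Hence $\theta-y=\Delta_x+O(N^{-1/4})$, and the drift of $\hat\xi$ is $-\hat\Gamma_v+O(N^{-1/5})$.

Put $\delta=2\eta\alpha^{1/3}=O(N^{-1/15})$. By (a) and (b), in an isolated burst $a$ is greedy when $\hat\xi\ge\delta$ and is not greedy when $\hat\xi\le0$. Thus $|\hat\Gamma_v-\Gamma_v(\hat\xi)|$ is at most the time $\hat\xi$ spends in $[0,\delta]$.

To bound that time, stop $\hat\xi$ when the integral of its absolute drift reaches $2v_N^2$. This does not occur in an isolated burst. Apply Itô's formula to a function with second derivative $\mathbf 1_{[0,\delta]}$ and first derivative in $[0,\delta]$. The expected occupation time before stopping is at most $C\delta v_N^2$. By Markov's inequality, the probability that the burst is isolated and the occupation time exceeds $N^{-1/30}$ is $O(N^{-c})$.

Now write $d\hat\xi=(-\Gamma_v(\hat\xi)+\mathrm{err}_v)\,dv+\sqrt2\,dB_v$. Apart from this exceptional event, an isolated burst has
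$$\int_0^{v_N}\mathrm{err}_v^2\,dv\le CN^{-1/15+9\beta}<N^{-1/20}.$$
Modify $\hat\xi$ by continuing it with zero error once the integral reaches $N^{-1/20}$. By Girsanov's theorem and Pinsker's inequality, the law of the modified path given $E_j$ is within $N^{-1/40}$ of the law of (2) in total variation. Consequently, for every functional $0\le\varphi\le1$ of paths on $[0,v_N]$,
$$\big|\mathbb E[\varphi(\hat\xi);E_j]-\mathbb P(E_j)\,\mathbb E\varphi(\xi)\big|\le CN^{-c}+\mathbb P(E_j,\ \text{burst $j$ is not isolated}).$$

By (iii), $\hat\Gamma_{v_N}\le C_1L^3$ on $\mathcal R_k$. Apply the last display to $\varphi=\min\{1,\Gamma_{v_N}/(C_1L^3)\}$, multiply by $C_1L^3$, and sum over $j$. Monotone convergence and Lemma 1 give $\mathbb E\min\{\Gamma_{v_N}(\xi),C_1L^3\}\to\mathsf c$.

On $\mathcal G$, the action $a$ is greedy at $s$ only during bursts. In rescaled time, the initial burst, the non-isolated bursts and a possible incomplete final burst contribute $O(L^3)$. By (iii), the event $\mathcal R_k\setminus\mathcal G$ contributes $O(TL^3N^{-c})$. Therefore
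$$\alpha^{2/3}\,\mathbb E\big|\{t\in[k,k+T]:\rho_t(s)=a\}\big|=(\mathsf c+o(1))\,\mathbb E\,\mathsf n+O(L^3)+O\big(TN^{2/3}\,\mathbb P(\mathcal R_k^c)\big).$$
Divide by $T\ge L^4$ and average over $k$. Together with (A8) and (A12), this proves (3). ∎

### A.6 Proof of Corollary 2

The occupancy of the $\varepsilon$-greedy policy is at least $(1-\varepsilon)^Hd^{\rho_t}$. So (A2) and Lemmas A1–A4 remain valid.

Outside an event of Cesàro mean probability $O(1/N)$, (A3) holds on $[k-\tau-1,k+1]$, and $\rho_t\ne\rho^*$ for at most time $\tau/2$ there. Since $\rho^*$ visits every state, all counts are then at least $cN\varepsilon=cL^5$ on $[k-1,k+1]$.

Apply (A1) on windows of length $L^{-3}$, one layer at a time. This gives
$$\|\theta_t-Q^*\|\le H\big(CLe^{-cL^2}+L^{-1/2}\big)=o(1),\qquad t\in[k,k+1].$$
Hence $\rho_t=\rho^*$ on this interval, and $q_N=O(1/N)$. Forced exploration affects at most a fraction $H\varepsilon$ of the episodes. ∎
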